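# A self-balancing proximal method for monotone variational inequalities: an O(1/t) rate with polylogarithmic constants for affine problems on packing polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose an explicit proximal method in which every variable has its own self-adaptive weight. Let $S=\{x\in\mathbb R^n: A^\top x\le b,\ x\ge0\}$ be a packing polytope with $m$ constraints, and let $f$ be any affine monotone mapping with $|x^\top f(x')|\le W$ on $S\times S$. Given $W$, the method finds a point of $S$ with Minty gap at most $\epsilon W$ after $O(\epsilon^{-1}\log^7(mn/\epsilon))$ evaluations of $f$. The matrix of $f$ may have arbitrary signs and is never accessed. In particular, the dimension and the width enter the cost of solving a zero-sum game on two packing polytopes at most through logarithms of the problem size. The result extends to nonlinear mappings that satisfy a square-function Lipschitz condition. It also extends to bounded sets with constraints of arbitrary signs, where violations are measured against bounds on the gross row sums. A nonconstructive version gives an $O(1/t)$ rate for affine problems in any norm, with a constant controlled by the UMD constant of the norm.

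**Keywords:** Variational inequality, proximal method, self-adaptive weights, convergence rate, packing constraints, traffic equilibrium problems.

**2020 MSC:** 90C33, 65K15, 49J40.

## 1. Introduction

Write $\mathbb R^n_+$ for the nonnegative orthant and $\mathbf 1$ for the vector of ones. Absolute values, products, quotients, powers, maxima and inequalities of vectors are taken componentwise. Given $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^m$ and $f:\mathbb R^n_+\to\mathbb R^n$, we study the problem

$$\text{find } x^*\in S \text{ such that } (x-x^*)^\top f(x^*)\ge 0\quad \forall x\in S,\qquad S=\{x\ge 0: A^\top x\le b\}. \tag{1.1}$$

The set $S$ is a *packing polytope* if $A\ge0$, $A$ has no zero row, and $b>0$. Cubes, simplices, their products, fractional matchings and capacitated path flows are examples. Accuracy is measured by the Minty gap

$$\operatorname{gap}(\bar x)=\sup_{x\in S}\,(\bar x-x)^\top f(x).$$

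Introducing multipliers $y\ge0$ turns (1.1) into a problem for the mapping $F(x,y)=(f(x)+Ay,\ b-A^\top x)$. He, Xu and Yuan [12] solved it by prediction and correction steps based on the logarithmic-quadratic proximal (LQP) term of [4]. Alhomaïdan, Bnouhachem and Latif [3] used an LQP term for $x$ and a square-root term for $y$. They set the relative weight $\nu$ of the two terms by a balancing rule, and obtained an ergodic estimate of the form

$$(\tilde u_t-u)^\top F(u)\le \frac{\|u-u^0\|_G^2}{2\Upsilon_t},\qquad G=(1+\mu)\begin{pmatrix} I&0\\0&\frac\nu2 I\end{pmatrix}. \tag{1.2}$$

Here $\mu\in(0,1)$, $\|u\|_G^2=u^\top Gu$, and $\Upsilon_t$ is a sum of step sizes. The constant in this $O(1/t)$ rate depends on the units of the data and on the number of variables. Balancing is meant to reduce it. How small can balancing make it?

Fixed weights cannot remove the dimension, even with one weight for each variable (see Section 6.3). The mirror-prox method [18] does so, up to a logarithm, on simplices. It needs a strongly convex function of small range, and a cube has none [20]. Ene, Nguyen and Vladu [9] showed how to compete with the best fixed diagonal metric on a box. The recent parameter-free method for constrained problems in [22] works with Euclidean Lipschitz constants.

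This obstacle has been overcome for special structures. Sherman's area convexity [19], refined in [14], gives a nearly dimension-free $O(1/t)$ rate for games between a box and a simplex. It uses the absolute values of the payoff matrix. Its extension to mixed packing and covering programs [5] keeps a factor equal to the width. Diakonikolas and Kornowski [7] recently solved packing and covering linear programs in $\tilde O(1/\epsilon)$ width-independent iterations. For general affine monotone mappings on packing polytopes, or even for games on two such polytopes, we know of no earlier bound that is polylogarithmic in the size of the problem, whatever the dependence on $\epsilon$.

In this paper we prove such a bound, with the rate $O(1/t)$.

* For a packing polytope and an affine monotone $f$, relative accuracy $\epsilon$ costs $O(\epsilon^{-1}\log^7(mn/\epsilon))$ evaluations of $f$ and products with $A$ and $A^\top$ (Corollary 4.3). No sign condition, symmetry or potential is assumed for $f$.
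* A bound of the same form holds for every nonempty bounded $S$ and every $f$ satisfying Assumption A below. The constraints then hold up to $\epsilon\rho$, with $\rho$ as in (1.3). Neither a Slater point nor a bound on the multipliers is needed (Theorem 4.2).
* For affine mappings, the $O(1/t)$ rate holds in any norm, with a martingale constant in place of the range of a strongly convex function (Theorem 5.1). This last result is an existence theorem.

The idea is to let the weights rise until the iterates have a bounded *square function*. Grothendieck's inequality transfers this bound to the values of an affine mapping.

We now fix the notation. Let $P\in\mathbb R_+^{l\times n}$ have no zero column, and put

$$Q=\{x\ge0: Px\le\mathbf 1\},\qquad \|v\|=\|P|v|\|_\infty,\qquad \|g\|_*=\max_{z\in Q}z^\top|g|.$$

These norms are dual to each other, and both are increasing in the absolute values of the entries. In (1.1) we suppose that $P$ and a vector $\rho>0$ are given with

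$$\emptyset\ne S\subseteq Q,\qquad |b|\le\rho,\qquad |A|^\top x\le\rho\quad\forall x\in Q. \tag{1.3}$$

Every nonempty bounded $S$ admits such data. For a packing polytope we take $\rho=b$ and $P=\operatorname{diag}(b)^{-1}A^\top$, so that $Q=S$. The square function of a finite family of vectors is the vector

$$\operatorname{Sq}(v^k)=\Big(\sum_k (v^k)^2\Big)^{1/2}.$$

**Assumption A.**

**A1.** The mapping $f$ is monotone: $(x-x')^\top(f(x)-f(x'))\ge0$ on its domain.

**A2.** There is an $L\ge0$ such that, for all finite families of points $x^k,\tilde x^k$ in its domain,

$$\big\|\operatorname{Sq}\big(f(x^k)-f(\tilde x^k)\big)\big\|_*\le L\,\big\|\operatorname{Sq}(x^k-\tilde x^k)\big\|.$$

Lemma 2.4 lists cases in which A2 holds. All the quantities above are unchanged when the variables are rescaled. We therefore assume from now on that **the largest entry of each column of $P$ is 1**. Then $Q\subseteq[0,1]^n$.

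## 2. The self-balancing proximal method

We state the method for a mapping $F:[0,1]^n\to\mathbb R^n$. In Section 4 it is applied to a Lagrangian mapping of (1.1).

**Algorithm 2.1.**

**Step 0.** *Initialization.* Choose $\gamma>0$ and an integer $q\ge\max\{8,\log_2(l\,n)\}$. Put $\tau=600q(q+1)$, $k=0$, and
$$u^0=s^0=\xi^0=\zeta^0=0,\qquad r^0=a^0=2^{-q}\mathbf 1 .$$

**Step 1.** *Balancing step.* Compute
$$\lambda^k=\frac\gamma l\Big(\mathbf 1+\frac{Pa^k}{\tau}\Big)^q,\qquad p^k=P^\top\lambda^k,\qquad w^k=(r^k)^{1/q}p^k+12q^3\big(|F(0)|+\zeta^k\big).$$

**Step 2.** *Prediction step.* Put $h^k=F(u^k)+\xi^k$.

**Step 3.** *Proximal step.* Compute
$$s^{k+1}=\min\{w^k,\max\{0,s^k-h^k\}\},\qquad u^{k+1}=(s^{k+1}/w^k)^q .$$

**Step 4.** *Update of the records.* Compute
$$\xi^{k+1}=F(u^{k+1})-F(u^k),\qquad \zeta^{k+1}=\big((\zeta^k)^2+(\xi^{k+1})^2\big)^{1/2},$$
$$r^{k+1}=\max\{r^k,u^{k+1}\},\qquad a^{k+1}=a^k+(r^{k+1}-r^k)+\frac{(u^{k+1}-u^k)^2}{q\,r^{k+1}} .$$
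Increase $k$ by one and return to Step 1.

*Remark 2.2.* Let $\psi(u)=\frac q{q+1}u^{1+1/q}$. Then $u^{k+1}$ minimizes $(h^k-s^k)^\top u+\sum_i w_i^k\psi(u_i)$ over $[0,1]^n$. An iteration needs one evaluation of $F$, one product with each of $P$ and $P^\top$, and $O(n+l)$ scalar operations. There is no inner problem and no line search.

*Remark 2.3.* Several ingredients have earlier forms.

* Step 2 is the reflected step of [17], and the power kernel is that of the $p$-norm algorithms [11].
* Weights driven by operator values appear in [8], and weights driven by the movement of the iterates in [9].
* Cancelling prediction errors against movement is the principle of [21].
* Increasing prices derived from a power of a norm are used in online packing [15].
* Obtaining a negative regret term from a change of the regularizer is an idea of [2].

What is specific to our method is that each constraint row puts a price on the running maximum and on the quadratic variation of its variables.

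**Lemma 2.4.** *Condition A2 holds in each of the following cases, and its constants add under sums of mappings.*

(a) *If $f(x)=Mx+c$, then $L=K_G\|M\|$. Here $\|M\|=\max_{\|v\|\le1}\|Mv\|_*$ and $K_G<1.8$ is Grothendieck's constant. Moreover,*
$$L+\|f(0)\|_*\le17\max_{x,x'\in Q}|x^\top f(x')|. \tag{2.1}$$

(b) *If $|f(x)-f(x')|\le N|x-x'|$ for a matrix $N\ge0$, then $L=\max_{z,z'\in Q}z^\top Nz'$.*

(c) *If $\|f(x)-f(x')\|_{G^{-1}}\le\|x-x'\|_G$ for a positive definite diagonal matrix $G$, then $L=\max_{z\in Q}\|z\|_G^2$.*

(d) *If $P=\mathbf 1^\top$, then $L$ is the Lipschitz constant of $f$ from $\ell_1$ to $\ell_\infty$.*

*Proof.* Put $v^k=x^k-\tilde x^k$, $g^k=f(x^k)-f(\tilde x^k)$ and $\sigma=\operatorname{Sq}(v^k)$. Let $z\in Q$. The claim about sums follows from the triangle inequality for $\operatorname{Sq}$.

(a) This is Krivine's form of Grothendieck's inequality [16, Theorem 1.f.14]. The latter inequality says that, for every real matrix $B$ and all Euclidean unit vectors $\alpha_i,\beta_j$,
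$$\sum_{i,j} B_{ij}\langle\alpha_i,\beta_j\rangle\le K_G\max_{\eta_i,\eta'_j=\pm1}\sum_{i,j}B_{ij}\eta_i\eta_j'.$$
Choose unit vectors with $(v_j^k)_k=\sigma_j\beta_j$ and $(g_i^k)_k=\operatorname{Sq}(g^k)_i\,\alpha_i$. Then
$$z^\top\operatorname{Sq}(g^k)=\sum_{i,j}z_iM_{ij}\sigma_j\langle\alpha_i,\beta_j\rangle\le K_G\|M\|\,\|\sigma\| .$$
Let $W$ be the maximum in (2.1). A vector of norm at most one is a difference of two points of $Q$. Since $|x^\top Mx'|\le2W$ on $Q\times Q$, we get $\|M\|\le8W$. Likewise $\|f(0)\|_*\le2W$, and (2.1) follows.

(b) Minkowski's inequality gives $\operatorname{Sq}(g^k)\le N\sigma$, and $\sigma\in\|\sigma\|Q$.

(c) We have $z^\top\operatorname{Sq}(g^k)\le\|z\|_G\|\operatorname{Sq}(g^k)\|_{G^{-1}}\le\|z\|_G\|\sigma\|_G$, and again $\sigma\in\|\sigma\|Q$.

(d) We have $\|\operatorname{Sq}(g^k)\|_\infty\le L(\sum_k\|v^k\|_1^2)^{1/2}\le L\|\sigma\|_1$ by Minkowski's inequality. □

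## 3. Basic results

The lemmas of this section hold for an arbitrary mapping $F$. Write $g^k=F(u^k)$, $w^{-1}=w^0$ and $p^{-1}=p^0$. The sequences $r^k,a^k,\zeta^k,\lambda^k,p^k,w^k$ are nondecreasing. For every $k\ge0$,

$$u^k\le r^k\le a^k,\qquad \tfrac12\le(r^k)^{1/q}\le1,\qquad w^{k-1}\ge\tfrac12p^{k-1}>0,\qquad s^k=w^{k-1}(u^k)^{1/q}. \tag{3.1}$$

We first show that the prices cannot jump.

**Lemma 3.1.** *For all $k\ge0$ we have $r^{k+1}\le e^{1/q}r^k$, $a^{k+1}\le e^{2/q}a^k$ and $p^{k+1}\le e^2p^k$.*

*Proof.* Fix a coordinate and omit its index. The first inequality is trivial if $r^k=1$, so let $r^k<1$. The upper bound in Step 3 has then never been active. Hence $s^{j+1}\ge s^j-h^j$ for all $j<k$.

Put $R=4q^2$ and suppose first that $k\ge R$. Then
$$-\sum_{j=k-R}^{k-1}h^j\le s^k-s^{k-R}\le w^k .$$
For these $j$, the Cauchy–Schwarz inequality gives $|g^j-g^k|\le2q\zeta^k$, and so $|h^j-h^k|\le(2q+2)\zeta^k$. Therefore $-h^k\le w^k/R+(2q+2)\zeta^k$.

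If $k<R$, the same inequality gives $|h^k|\le|g^0|+(2q+1)\zeta^k$. In both cases,
$$-h^k\le\frac{w^k}{4q^2}+3q\big(|g^0|+\zeta^k\big)\le\frac{w^k}{2q^2}.$$
By Step 3 and (3.1),
$$(u^{k+1})^{1/q}\le\frac{s^k}{w^k}+\frac1{2q^2}\le(r^k)^{1/q}\Big(1+\frac1{q^2}\Big).$$
This proves the first inequality.

Next, $|u^{k+1}-u^k|\le r^{k+1}$ and $r^k\le a^k$. Thus
$$a^{k+1}\le a^k+(e^{1/q}-1)r^k+\frac{e^{1/q}r^k}{q}\le e^{2/q}a^k .$$
It follows that $\lambda^{k+1}\le e^2\lambda^k$, which gives the last inequality. □

Let $D(u,v)=\psi(u)-\psi(v)-\psi'(v)(u-v)$, and define the nonnegative vectors

$$T^k=(w^k-w^{k-1})\,\psi(u^{k+1})+w^{k-1}D(u^{k+1},u^k).$$

**Lemma 3.2.** *For every $z\in[0,1]^n$ and $t\ge1$,*

$$\sum_{k=0}^{t-1}(u^{k+1}-z)^\top h^k\le z^\top w^{t-1}-\sum_{k=0}^{t-1}\mathbf 1^\top T^k. \tag{3.2}$$

*Proof.* Fix a coordinate. The number $s^k-h^k-s^{k+1}$ can be negative only if $u^{k+1}=0$, and positive only if $u^{k+1}=1$. Hence
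$$(u^{k+1}-z)h^k\le(s^{k+1}-s^k)(z-u^{k+1}).$$
Put
$$\Theta^k=s^ku^k-w^{k-1}\psi(u^k)=\frac{w^{k-1}(u^k)^{1+1/q}}{q+1}\ge0 .$$
Since $s^k=w^{k-1}\psi'(u^k)$, direct expansion gives
$$(s^{k+1}-s^k)u^{k+1}=\Theta^{k+1}-\Theta^k+T^k .$$
Sum over $k$, use $s^0=\Theta^0=0$ and $s^t\le w^{t-1}$, and add the coordinates. □

The terms $T^k$ pay for the growth of $a^k$ at the current prices.

**Lemma 3.3.** *For every $t\ge1$,*

$$\sum_{k=1}^{t-1}(p^k)^\top(a^k-a^{k-1})\le300q\sum_{k=0}^{t-1}\mathbf 1^\top T^k. \tag{3.3}$$

*Proof.* Fix a coordinate. On $(0,r^{k+1}]$ we have $\psi''(u)=u^{1/q-1}/q\ge1/(2qr^{k+1})$. With (3.1) this yields
$$T^k\ge\frac{p^{k-1}}8\cdot\frac{(u^{k+1}-u^k)^2}{q\,r^{k+1}},\qquad k\ge0. \tag{3.4}$$
We claim that also
$$T^k\ge\frac{p^{k-1}(r^k-r^{k-1})}{32q},\qquad k\ge1. \tag{3.5}$$
We may assume that $r^k>r^{k-1}$, so that $u^k=r^k$.

If $u^{k+1}<r^k/2$, then $r^{k+1}=r^k$. Now (3.4) gives $T^k\ge p^{k-1}r^k/(32q)$, which implies (3.5).

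If $u^{k+1}\ge r^k/2$, then $\psi(u^{k+1})\ge\frac q{q+1}2^{-1/q}\,r^k/4\ge r^k/8$. By concavity of $r\mapsto r^{1/q}$,
$$w^k-w^{k-1}\ge p^{k-1}\big((r^k)^{1/q}-(r^{k-1})^{1/q}\big)\ge p^{k-1}\,\frac{r^k-r^{k-1}}{2qr^k}.$$
Multiplying these two bounds proves (3.5).

By Lemma 3.1, $p^k\le e^2p^{k-1}\le e^4p^{k-2}$ for $k\ge1$. Apply (3.5) at $k$ and (3.4) at $k-1$ to obtain
$$p^k(a^k-a^{k-1})\le32e^2q\,T^k+8e^4\,T^{k-1}.$$
Since $32e^2q+8e^4\le300q$ for $q\ge8$, summation gives (3.3). □

Combining the last two lemmas produces a negative term of high degree in $\|a^{t-1}\|$.

**Theorem 3.4.** *Let $t\ge1$ and $B=1+\|a^{t-1}\|/\tau$. For every $z\in Q$,*

$$\sum_{k=0}^{t-1}(u^{k+1}-z)^\top h^k\le3\gamma+12q^3\big(\|F(0)\|_*+\|\zeta^t\|_*\big)-\frac\gamma l\,B^{q+1}. \tag{3.6}$$

*Proof.* Put $\beta^k=\mathbf 1+Pa^k/\tau$. This sequence is nondecreasing, so
$$(p^k)^\top(a^k-a^{k-1})=\frac{\gamma\tau}l\sum_j(\beta_j^k)^q(\beta_j^k-\beta_j^{k-1})\ge\frac{\gamma\tau}{l(q+1)}\sum_j\Big((\beta_j^k)^{q+1}-(\beta_j^{k-1})^{q+1}\Big).$$
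We have $Pa^0\le n2^{-q}\mathbf 1\le\mathbf 1$, and hence $(\beta_j^0)^{q+1}\le3/2$. By Lemma 3.3 and the choice of $\tau$,
$$\sum_{k=0}^{t-1}\mathbf 1^\top T^k\ge\frac{2\gamma}l\sum_j(\beta_j^{t-1})^{q+1}-3\gamma .$$
On the other hand, $Pz\le\mathbf 1$ and $r^{t-1}\le\mathbf 1$ give
$$z^\top w^{t-1}\le\frac\gamma l\sum_j(\beta_j^{t-1})^q+12q^3\big(\|F(0)\|_*+\|\zeta^t\|_*\big).$$
Insert both bounds in (3.2). The result follows because $\beta_j^{t-1}\ge1$ and $\max_j\beta_j^{t-1}=B$. □

## 4. Convergence rate

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $F$ satisfy Assumption A on $[0,1]^n$ with $L\le2^q\gamma$. Let $u^k$ be generated by Algorithm 2.1, and put $\bar u_t=\frac1t\sum_{k=1}^tu^k$. Then, for all $t\ge1$,*

$$(\bar u_t-z)^\top F(z)\le\frac{Cq^6\big(\gamma+L+\|F(0)\|_*\big)}{t}\qquad\forall z\in Q. \tag{4.1}$$

*Proof.* Let $B$ be as in Theorem 3.4 and put $\Gamma=\sqrt q\,\tau B$. Let $\sigma$ be the square function of the increments $u^k-u^{k-1}$, $1\le k\le t$. By Step 4,
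$$\sigma^2\le q\,r^t(a^t-r^t)\le\frac q4(a^t)^2 .$$
Lemma 3.1 gives $\|a^t\|\le2\tau B$. Hence $\|\sigma\|$, $\|u^t\|$ and $\|z\|$ are all at most $\Gamma$. Since $\zeta^t$ is the square function of the corresponding increments of $F$, condition A2 gives
$$\|\zeta^t\|_*\le L\Gamma. \tag{4.2}$$

From $h^k=g^{k+1}-\xi^{k+1}+\xi^k$ and $\xi^0=0$ we obtain the identity
$$\sum_{k=1}^t(u^k-z)^\top g^k=\sum_{k=0}^{t-1}(u^{k+1}-z)^\top h^k-\sum_{k=1}^{t-1}(u^{k+1}-u^k)^\top\xi^k+(u^t-z)^\top\xi^t .$$
By the Cauchy–Schwarz inequality in each coordinate, the last two terms are together at most
$$(\sigma+u^t+z)^\top\zeta^t\le3L\Gamma^2 .$$
Now use (3.6), (4.2) and $\tau\le675q^2$. With an absolute constant $C_1$ we get
$$\sum_{k=1}^t(u^k-z)^\top g^k\le3\gamma+12q^3\|F(0)\|_*+\Big(C_1q^6LB^2-\frac\gamma lB^{q+1}\Big). \tag{4.3}$$
If the bracket is positive, then
$$B^{q-1}\le C_1q^6\,lL/\gamma\le C_1q^64^q ,$$
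so $B$ is bounded by an absolute constant. In every case the bracket is therefore at most an absolute constant times $q^6L$. Finally, A1 gives $(u^k-z)^\top F(z)\le(u^k-z)^\top g^k$. Dividing (4.3) by $t$ proves (4.1). □

The iterates need not lie in $Q$. The constraints are enforced through multipliers, as follows.

**Theorem 4.2.** *Let (1.3) hold, and let $f$ satisfy Assumption A on $\mathbb R^n_+$. Let $V\ge L+\|f(0)\|_*$, and suppose that numbers $\gamma>0$ and $\kappa\ge1$ with $\gamma\le V\le\kappa\gamma$ are known. For every $\epsilon\in(0,1]$, one can compute $\bar x\ge0$ with*

$$A^\top\bar x\le b+\epsilon\rho,\qquad \operatorname{gap}(\bar x)\le\epsilon V \tag{4.4}$$

*in*
$$O\big(\epsilon^{-1}\log^6(2lmn\kappa)\,\log(2n\kappa/\epsilon)\big)$$
*iterations of Algorithm 2.1. Each iteration needs one evaluation of $f$, one product with each of $A,A^\top,P,P^\top$, and $O(l+m+n)$ scalar operations.*

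*Proof.* Rescale the constraints so that $\rho=\mathbf 1$, and put
$$\operatorname{viol}(x)=\max_j\max\{0,(A^\top x-b)_j\}.$$
Both $\operatorname{gap}$ and $\operatorname{viol}$ are convex functions.

*One run.* For $\nu\ge\gamma$ consider the monotone mapping
$$F_\nu(x,y)=\big(f(x)+\nu Ay,\ \nu(b-A^\top x)\big),\qquad(x,y)\in[0,1]^{n+m}.$$
Use the block diagonal matrix with blocks $P$ and $\mathbf 1^\top$ in place of $P$. The associated norm is $\max\{\|x\|,\|y\|_1\}$, and its dual is $\|g_x\|_*+\|g_y\|_\infty$.

By (1.3), $z^\top|A|y\le1$ whenever $z\in Q$, $y\ge0$ and $\|y\|_1\le1$. Lemma 2.4(b), applied to the coupling terms, shows that $F_\nu$ satisfies A2 with constant $L+2\nu\le(\kappa+2)\nu$. The dual norm of $F_\nu(0)$ is at most $\|f(0)\|_*+\nu$.

Run Algor 2.1 on $F_\nu$, with $\nu$ in the role of $\gamma$ and
$$q=\max\big\{8,\lceil\log_2((l+1)(n+m)(\kappa+2))\rceil\big\},\qquad t=\lceil8Cq^6/\epsilon\rceil .$$
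Let $(x_\nu,y_\nu)$ be the average of the iterates. Take $x\in S$ and $y\ge0$ with $\|y\|_1\le1$. The left side of (4.1) at $z=(x,y)$ equals
$$(x_\nu-x)^\top f(x)+\nu y^\top(A^\top x_\nu-b)+\nu y_\nu^\top(b-A^\top x),$$
and the last term is nonnegative. The right side of (4.1) is at most $\epsilon(V+4\nu)/8$. Maximizing over $x$ and $y$ gives
$$\operatorname{gap}(x_\nu)+\nu\operatorname{viol}(x_\nu)\le\frac\epsilon2(V+\nu). \tag{4.5}$$

*The number of runs.* Perform the runs for $\nu=\gamma,2\gamma,4\gamma,\dots$ until $\operatorname{viol}(x_\nu)\le\epsilon$. By A2, $\|f(x)\|_*\le V$ on $Q$. Also $\|x_\nu\|\le n$, so $\operatorname{gap}(x_\nu)\ge-(n+1)V$. By (4.5), the test succeeds once $\nu\ge2(n+2)V/\epsilon$. Hence there are $O(\log(2n\kappa/\epsilon))$ runs.

*The output.* If the first run succeeds, take $\bar x=x_\gamma$. Then (4.4) follows from (4.5) and $\gamma\le V$.

Otherwise let $x_\nu$ and $x_{2\nu}$ be the last two points. By (4.5), each of them satisfies
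$$\operatorname{gap}(x)\le\frac\epsilon2V+\nu\big(\epsilon-\operatorname{viol}(x)\big).$$
Choose $\theta\in[0,1]$ with $\theta\operatorname{viol}(x_\nu)+(1-\theta)\operatorname{viol}(x_{2\nu})=\epsilon$. By convexity, $\bar x=\theta x_\nu+(1-\theta)x_{2\nu}$ satisfies (4.4). □

For packing polytopes we obtain exact feasibility, and the error is measured against the values of the problem itself.

**Corollary 4.3.** *Let $S\subseteq\mathbb R^n$ be a packing polytope with $m$ constraints, and let $f$ be affine and monotone on $\mathbb R^n$. Suppose that a number $W>0$ is known with $|x^\top f(x')|\le W$ for all $x,x'\in S$. For every $\epsilon\in(0,1]$, a point $\hat x\in S$ with*
$$\operatorname{gap}(\hat x)\le\epsilon W$$
*can be computed deterministically with*
$$O\big(\epsilon^{-1}\log^6(2mn)\log(2n/\epsilon)\big)$$
*evaluations of $f$ and products with $A$ and $A^\top$.*

*Proof.* Take $Q=S$ and $\rho=b$. By (2.1), Theorem 4.2 applies with $V=\gamma=17W$, $\kappa=1$ and accuracy $\epsilon'=\epsilon/34$. The point $\hat x=\bar x/(1+\epsilon')$ lies in $S$, and $\|\hat x-\bar x\|\le\epsilon'$. Since $\|f(x)\|_*\le V$ on $S$, we get $\operatorname{gap}(\hat x)\le2\epsilon'V=\epsilon W$. □

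## 5. Convergence rate for general norms

We now identify a geometric property that suffices for affine problems in any norm. In this section $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and $\Omega$ is a nonempty compact convex set. With independent uniform signs $\eta_k$, write

$$\mathcal R(v^k)=\mathbb E_\eta\Big\|\sum_k\eta_kv^k\Big\|^2,\qquad \mathcal R_*(g^k)=\mathbb E_\eta\Big\|\sum_k\eta_kg^k\Big\|_*^2 .$$

Let $\mu_\Omega^2$ be the supremum of $\mathbb E\,\mathcal R(z^k-z^{k-1})$ over all $\Omega$-valued martingales of finite length on finite probability spaces.

The proof below uses minimax duality for regret, as in [1]. The link between adaptive regret bounds and unconditionality of martingale differences (UMD) is due to Foster, Rakhlin and Sridharan [10]. We add a term for the movement of the iterates, which cancels the variation of an affine mapping.

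**Theorem 5.1.** *Let $L>0$ and $t\ge1$. There is a deterministic rule, depending only on $\Omega$, the norm, $L$ and $t$, which evaluates $F$ at $t$ points of $\Omega$ and returns $\bar u\in\Omega$, with the following guarantee. If $F$ is affine and monotone, and $\|F(u)-F(v)\|_*\le L\|u-v\|$ on $\mathbb R^n$, then*

$$(\bar u-z)^\top F(z)\le\frac{L\mu_\Omega^2}t\qquad\forall z\in\Omega .$$

*Proof.* A *rule* $U$ assigns a point $u^k\in\Omega$ to each history $(g^0,\dots,g^{k-1})$, $0\le k\le t$. The rules form a product of copies of $\Omega$, which is convex and compact. A *scenario* is an arbitrary tuple $\omega=(g^0,\dots,g^t,z)\in(\mathbb R^n)^{t+1}\times\Omega$. With all families indexed by $1\le k\le t$, put
$$\Pi(U,\omega)=\sum_{k=1}^t(u^k-z)^\top g^k+\frac L2\mathcal R(u^k-u^{k-1})-\frac1{2L}\mathcal R_*(g^k-g^{k-1}).$$
This function is convex and continuous in $U$.

Fix a finitely supported distribution of scenarios, and put
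$$u^k=\mathbb E[z\mid g^0,\dots,g^{k-1}],\qquad0\le k\le t+1.$$
This is an $\Omega$-valued martingale. It defines a rule, which we extend arbitrarily to histories of probability zero. Conditioning twice gives
$$\mathbb E\,(u^k-z)^\top g^k=\mathbb E\,(u^k-u^{k+1})^\top(g^k-g^{k-1}).$$
For any families $v^k$ and $d^k$, we have
$$\sum_k(v^k)^\top d^k=\mathbb E_\eta\Big(\sum_k\eta_kv^k\Big)^\top\Big(\sum_k\eta_kd^k\Big)\le\frac L2\mathcal R(v^k)+\frac1{2L}\mathcal R_*(d^k).$$
It follows that
$$\mathbb E\,\Pi\le\frac L2\,\mathbb E\,\mathcal R(u^{k+1}-u^k)+\frac L2\,\mathbb E\,\mathcal R(u^k-u^{k-1})\le L\mu_\Omega^2 .$$

By the minimax theorem, each finite set of scenarios admits a rule with $\Pi\le L\mu_\Omega^2$ on that set. By compactness, one rule satisfies this bound for all scenarios.

Run that rule with $g^k=F(u^k)$. Since $F$ is affine,
$$\mathcal R_*(g^k-g^{k-1})\le L^2\mathcal R(u^k-u^{k-1}).$$
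Hence $\sum_{k=1}^t(u^k-z)^\top F(u^k)\le L\mu_\Omega^2$ for every $z\in\Omega$. By monotonicity, $\bar u=\frac1t\sum_{k=1}^tu^k$ has the required property. Only $g^0,\dots,g^{t-1}$ are needed to form it. □

*Remark 5.2.* If $\Omega$ lies in the unit ball, then $\mu_\Omega$ is at most the UMD constant of the norm for any exponent $p\ge2$. It is therefore bounded independently of the dimension for the $\ell_r$ and Schatten $r$-norms, $1<r<\infty$ [13].

Consider also a centrally symmetric polytope $\Omega=\{x:|c_j^\top x|\le1,\ j\le m\}$, with the norm whose unit ball is $\Omega$. Burkholder's inequality [6] says that a martingale transform with coefficients in $[-1,1]$ has $L^p$ norm at most $p-1$ for $p\ge2$. Applying it to each $c_j^\top z^k$, with $p=\max\{2,\ln m\}$, gives $\mu_\Omega\le m^{1/p}(p-1)\le ep$. The rate is then $O(L\log^2(2m)/t)$.

## 6. Applications

### 6.1. Zero-sum games

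Let $S_1$ and $S_2$ be packing polytopes, with $m$ constraints and $n$ variables in total. Let $\pi(x_1,x_2)$ be affine in each argument, with $|\pi|\le1$ on $S_1\times S_2$. The mapping $f=(\nabla_1\pi,-\nabla_2\pi)$ is affine and monotone. It satisfies $|x^\top f(x')|\le4$ on this product, and

$$\operatorname{gap}(\hat x)=\max_{x_2\in S_2}\pi(\hat x_1,x_2)-\min_{x_1\in S_1}\pi(x_1,\hat x_2).$$

By Corollary 4.3, an $\epsilon$-equilibrium costs $O(\epsilon^{-1}\log^6(2mn)\log(2n/\epsilon))$ products with the payoff and constraint matrices and their transposes.

Up to logarithmic factors, this contains the $\tilde O(1/\epsilon)$ bounds for matrix games [18], box-simplex games [14, 19] and packing linear programs [7]. Unlike [14, 19], it does not use the absolute values of the payoff matrix.

### 6.2. Traffic equilibrium problems

Consider the model of [3, 12], with link capacities $\bar v>0$ and demand lower bounds $d\ge0$. Let $E$ and $H$ be the path-link and path-pair incidence matrices of a given list of paths. Then

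$$S=\{x\ge0:E^\top x\le\bar v,\ H^\top x\ge d\},\qquad f(x)=E\,c(E^\top x)-H\,\phi(H^\top x).$$

Assume that $S\neq\emptyset$. Let $\bar d>0$ be an upper bound for $H^\top x$ on $S$, and put
$$Q=\{x\ge0:E^\top x\le\bar v,\ H^\top x\le\bar d\}.$$

Suppose that $-\phi$ is affine and monotone. Suppose also that the link cost $c$ is an affine monotone mapping, possibly asymmetric, plus separable nondecreasing terms $\chi_j$. We assume that $\chi_j(0)=0$ and that $\chi_j$ is $\ell_j$-Lipschitz on $[0,\bar v_j]$. Continuing $\chi_j$ as a constant beyond $\bar v_j$ does not change $f$ on $S$.

Let $f_0$ be the affine part of $f$. By Lemma 2.4(a) and (b), Theorem 4.2 applies with

$$V=17\max_{x,x'\in Q}|x^\top f_0(x')|+\sum_j\ell_j\bar v_j^2 .$$

If $V>0$ is known up to a factor $\kappa$, we obtain a flow $\bar x\ge0$ with

$$E^\top\bar x\le(1+\epsilon)\bar v,\qquad H^\top\bar x\ge d-\epsilon\bar d,\qquad\operatorname{gap}(\bar x)\le\epsilon V .$$

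The iteration count is $\epsilon^{-1}$ times a polynomial in the logarithms of $\kappa$, of $1/\epsilon$, and of the numbers of paths, links and pairs. It does not depend on the equilibrium tolls or subsidies.

### 6.3. Comparison with fixed weights

By Lemma 2.4(c), the least constant $L$ in A2 never exceeds the constant $\max_{z\in Q}\|z\|_G^2$ of the best diagonal metric in which $f$ is 1-Lipschitz. The latter is the kind of constant that appears in (1.2).

The constant $L$ can be much smaller. Let $Q$ be the product of the unit cube and the unit simplex of $\mathbb R^n$, and let $f(x_1,x_2)=(x_2,-x_1)$. Lemma 2.4(b) gives $L\le2$. If $f$ is 1-Lipschitz for $G=\operatorname{diag}(\alpha,\beta)$, then $\alpha_i\beta_i\ge1$ for all $i$. Hence

$$\max_{z\in Q}\|z\|_G^2=\sum_i\alpha_i+\max_i\beta_i\ge2\sqrt n .$$

This is the known $\ell_\infty$ barrier [19, 20], which Algorithm 2.1 avoids by changing its weights along the run.

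## 7. Conclusions

Balancing one proximal weight per variable gives the $O(1/t)$ rate, up to polylogarithmic factors, for all affine monotone variational inequalities on packing polytopes. It does the same for nonlinear mappings under A2, and for constraints of arbitrary signs with the tolerance in (4.4).

The results concern averaged iterates, the Minty gap and exact arithmetic. The constants have not been optimized, and we make no claim about numerical performance. Two questions remain open. The first is whether A2 can be replaced by ordinary Lipschitz continuity for nonlinear mappings. The second is whether the rule of Theorem 5.1 can be implemented efficiently.
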